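\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\bigskip}
\newcommand{\Rev}{\text{\textup{\textsc{Rev}}}}
\newcommand{\SRev}{\text{\textup{\textsc{SRev}}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Three Quarters from Selling Groups Separately}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An additive buyer's values for two groups of goods are independent across the groups and arbitrarily correlated within each. We prove that selling each group by its own optimal mechanism earns more than $75\%$ of the optimal revenue. Hart and Nisan (2017) proved $50\%$; when each group is a single good, Hart and Reny (2019) proved $62\%$, and $73\%$ under regularity. For finitely supported valuations our bound also allows production costs, nonadditive values within a group, and any number of independent buyers under Bayesian incentive compatibility. In that generality it cannot be raised above $75.55\%$.
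\end{abstract}

\tableofcontents

\section{Introduction}

A firm with two unrelated product lines would like to price each line without reference to the other. Doing so is in general not optimal. Even when a customer's values for one line say nothing about his values for the other, the firm can gain by making offers that tie the two together. The best such offers may be very hard to find, and so it is useful to know how large the gain can be.

We model the product lines as two \emph{groups} of goods. A group may contain any number of goods, whose values may be correlated in any way, but the two groups are independent. To sell the groups \emph{separately} is to run, for each of them, a mechanism that is optimal for that group alone. We study the guaranteed fraction of optimal revenue (\textsc{gfor}) of this practice.

The decomposition theorem of Hart and Nisan (2017, Theorem 7) shows that, for one additive buyer, this fraction is at least $50\%$. Hart and Reny (2019) raise the bound to $\sqrt e/(\sqrt e+1)\approx62\%$ when each group consists of a single good, and to $e/(e+1)\approx73\%$ when the two goods are also Myerson-regular. Their proof relies on the structure of one-good mechanisms. Little of that structure survives in a group of correlated goods, where deterministic mechanisms may earn an arbitrarily small part of the optimum (Hart and Nisan 2013).

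We obtain a constant that is higher than both of the Hart--Reny constants, with no regularity assumption and no limit on the size of the groups.

\begin{quote}
\noindent\textbf{Main Result.} \emph{For one additive buyer and any two independent groups of goods, selling the groups separately guarantees at least}
\[
\frac{27}{42+14\log7-48\log2}>75.05\%
\]
\emph{of the optimal revenue. For finitely supported valuations, the same guarantee holds with production costs, arbitrary valuations within each group, and any number of independent buyers (under Bayesian incentive compatibility). In this larger class no guarantee above $75.55\%$ is possible, even with one additive buyer.}
\end{quote}

\noindent The formal statements are Theorems \ref{th:main} and \ref{th:tight}.

These theorems say more. In the larger class, the \textsc{gfor} for $k$ independent groups is \emph{exactly} $1/\alpha_k$, where $\alpha_k$ is the value of a single optimization problem in which no unknown distribution appears. We show that $1.3237<\alpha_2<1.3323$, that $\alpha_k\le H_k:=1+1/2+\dots+1/k$, and that $\alpha_k/\log k\to1$. We do not have a closed form for $\alpha_2$.

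The examples behind the $75.55\%$ bound use production costs. For one additive buyer and costless goods we do not determine the \textsc{gfor} for two groups. We do show that it is strictly below the value of approximately $78.2\%$ that is exact for two independent and identically distributed goods (Proposition \ref{p:costless}).

\subsection{Some Related Work}

The following results concern single goods and one additive buyer. Let $\omega\approx0.278$ solve $\omega e^{\omega}=1/e$. Hart and Nisan (2017) give two independent and identically distributed goods for which separate selling earns only $1/(1+\omega)\approx78.2\%$ of the optimum. Giannakopoulos and Hahn (2026) prove that this is the worst case for two such goods. They also prove a guarantee of $1/H_k$ for $k$ independent goods, and hence $2/3$ for two; the order $1/\log k$ is due to Li and Yao (2013). Babaioff, Nisan, and Rubinstein (2018) obtain $1/(1+\omega)$ for two independent goods when the comparison is with deterministic mechanisms. For two groups we know of no earlier constant above $50\%$.

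Several ingredients of our proof come from earlier work. We start from the duality of Cai, Devanur, and Weinberg (2021), which describes the optimal revenue by a flow on the buyer's types and the associated virtual valuations. Their canonical flow, which lowers the highest coordinate of a type, underlies our proof that $\alpha_k\le H_k$. Splitting a two-dimensional type space along the diagonal goes back to Hart and Nisan (2017). Huang (2026) describes a mechanism, as we do in Section \ref{s:benchmark}, by its unallocated value and by the total value less the buyer's payoff. Bergemann, Cai, Wang, Wu, and Xu (2026, Lemma 7.1), in a study of gains from trade that also passes from initial to terminal types, drop agents at random so that a density factor is paid only once per side of the market; we use the same device for many buyers. Restricted misreporting is studied by Green and Laffont (1986). What is new here is the reduction from arbitrary groups to equal-revenue goods, its exactness, and the estimates of $\alpha_2$.

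\subsection{Organization of the Paper}

Section \ref{s:prelim} sets up the model and defines $\alpha_k$, and Section \ref{s:overview} describes the argument. Section \ref{s:time} bounds the optimal revenue by $\alpha_k$ times the separate revenue, and Section \ref{s:alpha} bounds $\alpha_k$. The guarantee follows in Section \ref{s:complete}. Section \ref{s:tight} shows that the factor $\alpha_k$ cannot be improved. Appendix \ref{a:ineq} verifies a one-variable inequality, and Appendix \ref{a:costless} gives the example without costs.

\section{Preliminaries\label{s:prelim}}

\subsection{The Model}

There are $n\ge1$ buyers and $k\ge2$ disjoint finite groups of goods. Let $O_i$ be the set of bundles (subsets) of group $i$. A valuation for group $i$ is a vector $x\in\R^{O_i}$ with $x(\emptyset)=0$. A lottery $q$ on $O_i$ is then worth $x\cdot q$. Buyers are risk neutral and quasi-linear, and their values add up across groups.

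The feasible assignments of group $i$ form a nonempty set $F_i\subseteq O_i^n$, for instance the assignments of disjoint bundles. We assume only that a feasible assignment stays feasible when any buyer's bundle is replaced by $\emptyset$. No feasibility constraint links different groups.

Buyer $j$'s valuation for group $i$ is a random vector $X_{ij}$. In the \emph{finite model}, these $kn$ vectors are independent and have finite supports. A mechanism maps each profile of reports from the supports to a lottery on $F_1\times\dots\times F_k$ and to payments. Suppose that buyer $j$ reports $x=(x_1,\dots,x_k)$ and the others report truthfully. Let $q_{ij}(x)$ be the distribution of his bundle from group $i$, let $s_j(x)$ be his expected payment, and put $b_j(x):=\sum_ix_i\cdot q_{ij}(x)-s_j(x)$. The mechanism is (interim) \emph{individually rational} (\textbf{IR}) if $b_j\ge0$ for every $j$. It is (Bayesian) \emph{incentive compatible} (\textbf{IC}) if
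\begin{equation}
b_j(x')\ge b_j(x)+\sum_{i=1}^k(x_i'-x_i)\cdot q_{ij}(x)\qquad\text{for all }j,x,x'.\label{eq:IC}
\end{equation}
Write $X_i=(X_{i1},\dots,X_{in})$ and $X=(X_1,\dots,X_k)$.

\begin{itemize}
\item $\Rev(X)$, the \emph{optimal revenue}, is the supremum of the expected total payment over IC and IR mechanisms.
\item $\SRev(X):=\Rev(X_1)+\dots+\Rev(X_k)$ is the \emph{separate revenue}, where $\Rev(X_i)$ is the optimal revenue when only group $i$ is for sale.
\end{itemize}

Values may be negative, and this is how the model covers \emph{production costs}. Suppose that supplying a bundle to a buyer has a known cost, that the empty bundle is free, and that costs add up across groups and buyers. Subtracting the costs from both values and payments leaves the buyers' payoffs unchanged and turns profit into revenue.

In the \emph{basic model}, which is that of Hart and Nisan (2017) and Hart and Reny (2019), there is one buyer, he is additive, his values are nonnegative, and all bundles are feasible and costless. Here $X_i$ may be identified with the vector of values of the goods in group $i$. The vectors $X_1,\dots,X_k$ are independent, but their distributions are arbitrary. When the supports are finite this is a special case of the finite model, since an IC and IR mechanism extends from the support to all valuations (Hart and Reny 2015). Two known facts will take us from finite supports to general distributions.

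\begin{proposition}\label{p:known}
Let $Y$ and $Y^1,Y^2,\dots$ be nonnegative random valuations of one additive buyer for a fixed finite set of goods.
\begin{description}
\item[(i)] \textup{(Hart and Nisan 2017, Proposition 6)} $\Rev(Y\mathbf 1_{Y\in A})\le\Rev(Y)$ for every Borel set $A$.
\item[(ii)] \textup{(Hart and Reny 2019, Appendix A)} If $Y^m\to Y$ in distribution, then $\liminf_m\Rev(Y^m)\ge\Rev(Y)$. If the $Y^m$ are also uniformly bounded, then $\Rev(Y^m)\to\Rev(Y)$.
\end{description}
\end{proposition}

Until Section \ref{s:complete} we work in the finite model.

\subsection{Virtual Valuations and Markov Chains}

An \emph{equal-revenue} (ER) variable $T$ satisfies $\Prob[T\ge t]=1/t$ for $t\ge1$. Its density is $t^{-2}$, and $\log T$ is exponential with mean $1$. The next lemma is the duality of Cai, Devanur, and Weinberg (2021), with the flow read backward as a Markov chain.

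\begin{lemma}\label{l:chain}
Fix a group $i$. For every buyer $j$ there is a continuous-time Markov chain on the support of $X_{ij}$, with generator $L_{ij}$, for which the following holds. Let $\xi_{ij}(t)$ be its state at time $\log t$, for $t\ge1$, and let
\[
\Phi_{ij}(x):=x-\sum_{x'\ne x}L_{ij}(x,x')(x'-x).
\]
Then $\xi_{ij}(T)$ is distributed as $X_{ij}$ whenever $T$ is ER and independent of the chain, and
\begin{equation}
\Rev(X_i)=\E\Big[\max_{o\in F_i}\sum_{j=1}^n\Phi_{ij}(X_{ij})(o_j)\Big].\label{eq:dual}
\end{equation}
\end{lemma}

\begin{proof}
$\Rev(X_i)$ is the value of a feasible and bounded linear program whose variables are the allocation rule and the numbers $b_j(x)$. Take optimal nonnegative multipliers for its IC and IR constraints. Omitting the indices $i$ and $j$, and writing $f$ for the distribution of $X_{ij}$, buyer $j$ contributes to the Lagrangian
\begin{multline*}
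\sum_xf(x)\big[x\cdot q(x)-b(x)\big]+\sum_x\nu(x)b(x)\\
+\sum_{x\ne x'}\lambda(x,x')\big[b(x')-b(x)-(x'-x)\cdot q(x)\big].
\end{multline*}
By strong duality, $\Rev(X_i)$ is the maximum of the Lagrangian over all feasible allocation rules and all real $b$. In particular, the coefficient of each $b(x)$ vanishes. Put $L(x,x'):=\lambda(x,x')/f(x)$ for $x'\ne x$, and choose the diagonal of $L$ so that its rows sum to zero. The vanishing of the coefficients says that $f(I-L)=\nu$. Hence $\nu$ is a probability vector, and
\[
f=\nu(I-L)^{-1}=\int_0^\infty e^{-\theta}\,\nu e^{\theta L}\dd\theta .
\]
Thus the chain with generator $L$ and initial distribution $\nu$ has distribution $f$ at time $\log T$. What remains of buyer $j$'s contribution is $\sum_xf(x)\Phi(x)\cdot q(x)$. Summing over $j$ and maximizing separately at each profile of reports gives (\ref{eq:dual}).
\end{proof}

We take these $kn$ chains to be independent.

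\subsection{The Equal-Revenue Benchmark\label{s:benchmark}}

Let $D:=[1,\infty)^k$, and let $V=(V_1,\dots,V_k)$ have independent ER coordinates. A pair of Borel functions $c:D\to\R$ and $w:D\to\R_+^k$ is \emph{admissible} if $c(v)$ and $v\cdot w(v)$ are bounded and
\begin{equation}
c(v')\le c(v)+w(v)\cdot(v'-v)\qquad\text{whenever }v'\ge v\text{ coordinatewise}.\label{eq:adm}
\end{equation}
Its \emph{value} is $J(c,w):=\E[c(V)-V\cdot w(V)]$. Define
\begin{equation}
\alpha_k:=\frac1k\sup\Big\{J(c,w):(c,w)\text{ admissible},\ c(v)\le\sum_iv_i\text{ for all }v\Big\}.\label{eq:alpha}
\end{equation}
The pair $c=k$, $w=0$ shows that $\alpha_k\ge1$. Finiteness of $\alpha_k$ follows from Proposition \ref{p:Hk}, whose proof does not use Section \ref{s:time}.

One may think of $(c,w)$ as a mechanism for $k$ single goods. Type $v$ receives the quantity $1-w_i(v)$ of good $i$, pays $c(v)-v\cdot w(v)$, and has payoff $\sum_iv_i-c(v)$. Condition (\ref{eq:adm}) says that no type gains by understating his values. Other deviations are ignored, and quantities may be negative.

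Call a pair \emph{symmetric} if $c(Pv)=c(v)$ and $w(Pv)=Pw(v)$ for every permutation matrix $P$.

\begin{lemma}\label{l:sym}
The supremum in (\ref{eq:alpha}) may be restricted to symmetric pairs. If $(c,w)$ is admissible and $c(v)\le\sum_ir_iv_i$ for all $v$, where $r_i\ge0$, then $J(c,w)\le\alpha_k\sum_ir_i$.
\end{lemma}

\begin{proof}
For each $P$, the pair $(c(Pv),P^{-1}w(Pv))$ is admissible and has the same value as $(c,w)$. The average of these pairs is symmetric and admissible, has the same value, and its first component is at most $\bar r\sum_iv_i$, where $\bar r:=\sum_ir_i/k$. With all $r_i=1$ this is the first claim. For the second, divide the averaged pair by any $r>\bar r$ to get $J(c,w)\le k\alpha_kr$, and let $r\downarrow\bar r$.
\end{proof}

\section{Overview of the Proof\label{s:overview}}

The valuations for a group have no natural order, but Lemma \ref{l:chain} provides a substitute for one. It generates the valuation by running a chain and stopping it when an ER clock rings. With $k$ groups there are $k$ clocks, and we treat the vector $v$ of their readings as a new type. Averaging the IC constraints along the chains compares each $v$ with every later $v'\ge v$. This produces an admissible pair, and leads to the bound $\Rev\le\alpha_k\SRev$ (Proposition \ref{p:reduction}). From then on the groups, their distributions, and the number of buyers play no role.

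To bound $\alpha_2$, consider a type $(t,z)$ with $t>z$. Comparing it with $(1,z)$ gives $\alpha_2\le3/2$. That argument leaves part of the term $\E[V\cdot w(V)]$ unused. We spend this part on a path with one turn: $(t,z)$ is compared with $(\varphi(z),z)$, which is then compared with $(\varphi(z),1)$, where $\varphi(z)\le z$. The path now ends at a point where $c\le1+\varphi(z)$, in place of $c\le1+z$. Lemma \ref{l:line} says how much extra mass a line can carry, and an explicit $\varphi$ that respects this limit gives $\alpha_2<4/3$ (Proposition \ref{p:alpha2}).

In the other direction, production costs let the seller make every overstatement unattractive. Each pair in (\ref{eq:alpha}) can therefore be approximated by a fully IC mechanism (Theorem \ref{th:tight}).

\section{Bounding the Revenue by a Change of Time\label{s:time}}

Fix an IC and IR mechanism for the $k$ groups. We first look at a single buyer $j$ and omit his index. Put $\xi(v):=(\xi_1(v_1),\dots,\xi_k(v_k))$. When $V$ is independent of the chains, $\xi(V)$ is distributed as the buyer's type. For $v\in D$ and $t\ge1$ define
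\begin{equation}
\Gamma_i(v,t):=\E\big[\Phi_i(\xi_i(t))\cdot q_i(\xi(v))\big].\label{eq:Gamma}
\end{equation}
This function is bounded because the chains have finitely many states. It is continuous because $\Prob[\xi_l(t')\ne\xi_l(t)]\to0$ as $t'\to t$, for every $l$.

\begin{lemma}\label{l:buyer}
For $i=1,\dots,k$, let $\kappa_i:D\to\R$ and $\eta_i:[1,\infty)\to\R_+$ be bounded Borel functions with $\Gamma_i(v,t)\le\kappa_i(v)+\eta_i(t)$ for all $v$ and $t$. Then the buyer's expected payment is at most
\[
\sum_{i=1}^k\big(\E[\kappa_i(V)]+\alpha_k\E[\eta_i(T)]\big),
\]
where $T$ is ER.
\end{lemma}

\begin{proof}
The function $\Phi_i$ is obtained by applying $I-L_i$ to the identity function on the state space, and
\[
t\int_t^\infty e^{\log(\tau/t)L_i}\,\frac{\mathrm d\tau}{\tau^2}=(I-L_i)^{-1}.
\]
By the Markov property, the conditional expectation of $t\int_t^\infty\Phi_i(\xi_i(\tau))\tau^{-2}\dd\tau$, given $\xi_i$ on $[1,t]$ and the other chains, is therefore $\xi_i(t)$. When $t\ge v_i$ this information determines $\xi(v)$, and so
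\begin{equation}
g_i(v,t):=\E\big[\xi_i(t)\cdot q_i(\xi(v))\big]=t\int_t^\infty\Gamma_i(v,\tau)\frac{\mathrm d\tau}{\tau^2}\qquad(t\ge v_i).\label{eq:g}
\end{equation}
Define
\begin{align*}
\rho_i(t)&:=t\int_t^\infty\eta_i(\tau)\frac{\mathrm d\tau}{\tau^2},\\
w_i(v)&:=\int_{v_i}^\infty\big(\kappa_i(v)+\eta_i(\tau)-\Gamma_i(v,\tau)\big)\frac{\mathrm d\tau}{\tau^2},\\
c(v)&:=\sum_i\rho_i(v_i)-\E[b(\xi(v))].
\end{align*}
The functions $c(v)$ and $v_iw_i(v)$ are bounded. The integrand in $w_i$ is nonnegative, so $w_i\ge0$, and (\ref{eq:g}) gives
\begin{equation}
g_i(v,t)\ge\kappa_i(v)+\rho_i(t)-t\,w_i(v)\quad\text{for }t\ge v_i,\quad\text{with equality at }t=v_i.\label{eq:g2}
\end{equation}

Let $v'\ge v$. Apply (\ref{eq:IC}) with $x=\xi(v)$ and $x'=\xi(v')$, take expectations, and use (\ref{eq:g2}):
\begin{align*}
\E[b(\xi(v'))]-\E[b(\xi(v))]&\ge\sum_i\big(g_i(v,v_i')-g_i(v,v_i)\big)\\
&\ge\sum_i\big(\rho_i(v_i')-\rho_i(v_i)\big)-w(v)\cdot(v'-v).
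\end{align*}
This is (\ref{eq:adm}), so $(c,w)$ is admissible. Put $r_i:=\E[\eta_i(T)]$. Since $\eta_i\ge0$ we have $\rho_i(t)\le r_it$, and then IR gives $c(v)\le\sum_ir_iv_i$. Finally, by the equality in (\ref{eq:g2}),
\[
\E[s(\xi(v))]=\sum_ig_i(v,v_i)-\E[b(\xi(v))]=\sum_i\kappa_i(v)+c(v)-v\cdot w(v).
\]
Average over $v$ with the distribution of $V$ and apply Lemma \ref{l:sym}.
\end{proof}

\begin{proposition}\label{p:reduction}
In the finite model, $\Rev(X)\le\alpha_k\SRev(X)$.
\end{proposition}

\begin{proof}
With one buyer, take $\kappa_i:=0$ and $\eta_i(t):=\E[\max_{o\in F_i}\Phi_i(\xi_i(t))(o)]$. Then $\eta_i\ge0$, because the empty bundle is feasible, and $\Gamma_i(v,t)\le\eta_i(t)$. By Lemma \ref{l:chain}, $\E[\eta_i(T)]=\Rev(X_i)$, and Lemma \ref{l:buyer} gives the result.

For general $n$ we choose $\kappa$ and $\eta$ by Kantorovich duality (Villani 2003, Theorem 1.3). In the form that we need, it says the following. Let $\mu_1,\mu_2$ be probability measures on Polish spaces, and let $\Gamma$ be bounded and continuous on their product. Then the maximum of the expectation of $\Gamma$ over couplings of $\mu_1$ and $\mu_2$ is attained, and it equals the infimum of $\int\kappa\dd\mu_1+\int\eta\dd\mu_2$ over bounded continuous $\kappa,\eta$ with $\kappa(v)+\eta(t)\ge\Gamma(v,t)$ for all $v,t$.

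Add an isolated point $*$ to $D$. Let $V^*$ equal a draw of $V$ with probability $1/\alpha_k$, and $*$ otherwise. Let $\Gamma_{ij}$ be the function (\ref{eq:Gamma}) for buyer $j$, extended by $\Gamma_{ij}(*,t):=0$, and let $M_{ij}$ be the maximum of $\E[\Gamma_{ij}(V^*,T)]$ over couplings of $V^*$ with an ER variable $T$. Moving a constant from $\kappa$ to $\eta$, we may require $\kappa(*)=0$ in the dual problem. This forces $\eta\ge0$, and the dual objective becomes $\E[\kappa(V)]/\alpha_k+\E[\eta(T)]$. Taking the infimum in Lemma \ref{l:buyer}, we find that buyer $j$ pays at most $\alpha_k\sum_iM_{ij}$ in expectation. It remains to show that
\begin{equation}
\sum_jM_{ij}\le\Rev(X_i)\qquad\text{for each }i.\label{eq:M}
\end{equation}

Fix $i$. Draw $(V^{*j},T^j)$ from a coupling that attains $M_{ij}$, independently across buyers and independently of the chains. Let $V^j:=V^{*j}$ if $V^{*j}\ne*$, and otherwise let $V^j$ be a fresh copy of $V$. Each $V^j$ is distributed as $V$. Run the mechanism with buyer $j$ reporting $(\xi_{1j}(V^j_1),\dots,\xi_{kj}(V^j_k))$. These reports are independent and are distributed as the buyers' types. In the resulting assignment of group $i$, replace by $\emptyset$ the bundle of every buyer with $V^{*j}=*$, and call the result $o$. Then $o\in F_i$.

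Given all the variables of buyer $j$, the other reports still have their prior distribution. Hence
\[
\E\big[\Phi_{ij}(\xi_{ij}(T^j))(o_j)\big]=\E[\Gamma_{ij}(V^{*j},T^j)]=M_{ij}.
\]
The vector $(\xi_{ij}(T^j))_{j=1}^n$ is distributed as $X_i$. Summing over $j$ and using (\ref{eq:dual}) gives (\ref{eq:M}).
\end{proof}

\section{Bounding the Benchmark\label{s:alpha}}

We use (\ref{eq:adm}) only along lines parallel to the axes. On such a line it concerns Borel functions $h:[1,\infty)\to\R$ and $w:[1,\infty)\to\R_+$, with $h(t)$ and $tw(t)$ bounded, that satisfy
\begin{equation}
h(t')\le h(t)+w(t)(t'-t)\qquad\text{for }t'\ge t.\label{eq:line}
\end{equation}
The next two lemmas apply to any such $h$ and $w$. Note that $h$ need not be concave or monotonic.

\begin{lemma}\label{l:hull}
For every $y\ge1$ there is a nonincreasing function $\hat w$ on $[y,\infty)$ with $0\le\hat w\le w$ and $h(t)-h(y)\le\int_y^t\hat w$ for all $t\ge y$. In particular, $h(t)-h(y)\le\int_y^tw$.
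\end{lemma}

\begin{proof}
Let $\bar h$ be the least concave nondecreasing majorant of $h$ on $[y,\infty)$. One such majorant is $h(y)+w(y)(t-y)$, so $\bar h$ exists, is continuous, and satisfies $\bar h(y)=h(y)$. Let $\hat w$ be its right derivative. Only $\hat w\le w$ needs proof. Fix $t\ge y$, and for $t'\ge t$ replace $\bar h(t')$ by $\min\{\bar h(t'),\bar h(t)+w(t)(t'-t)\}$. The new function is concave and nondecreasing, and by (\ref{eq:line}) it majorizes $h$. By minimality it equals $\bar h$, and so $\hat w(t)\le w(t)$.
\end{proof}

\begin{lemma}\label{l:line}
Let $1\le y\le z\le z'$ with $z>1$, and let $m\ge0$ satisfy
\begin{equation}
m(z'-1)\le\log z-1+\frac yz.\label{eq:capacity}
\end{equation}
Then
\[
\int_z^\infty\frac{h(t)}{t^2}\dd t-\int_1^\infty\frac{w(t)}t\dd t\le\frac{h(y)}z-m\big(h(z')-h(1)\big).
\]
The choice $m=0$ always satisfies (\ref{eq:capacity}).
\end{lemma}

\begin{proof}
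Let $\beta(t)$ equal $1/t$ on $[1,y)$, equal $1/t-1/z$ on $[y,z)$, and vanish on $[z,\infty)$. This function is nonnegative and nonincreasing, and its integral is the right side of (\ref{eq:capacity}). By Lemma \ref{l:hull} and Fubini's theorem,
\begin{align*}
\int_z^\infty\frac{h(t)-h(y)}{t^2}\dd t&\le\int_y^z\frac{w(t)}z\dd t+\int_z^\infty\frac{w(t)}t\dd t\\
&=\int_1^\infty\frac{w(t)}t\dd t-\int_1^{z'}w(t)\beta(t)\dd t.
\end{align*}
Now take $\hat w$ from Lemma \ref{l:hull} with the starting point $1$. Chebyshev's integral inequality for the two nonincreasing functions $\hat w$ and $\beta$ gives
\[
\int_1^{z'}w\beta\ge\int_1^{z'}\hat w\beta\ge\frac1{z'-1}\int_1^{z'}\beta\int_1^{z'}\hat w\ge m\int_1^{z'}\hat w\ge m\big(h(z')-h(1)\big).
\]
The two displays together prove the lemma.
\end{proof}

The case $m=0$ already gives a bound for every $k$.

\begin{proposition}\label{p:Hk}
$\alpha_k\le H_k$.
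\end{proposition}

\begin{proof}
Let $(c,w)$ be as in (\ref{eq:alpha}). Fix $i$ and the other coordinates $v_{-i}$. Apply Lemma \ref{l:line} to $c(\cdot,v_{-i})$ and $w_i(\cdot,v_{-i})$, with $y=1$, $z=\max_{l\ne i}v_l$, and $m=0$. Averaging over $v_{-i}$ gives
\[
\E\big[c(V)\mathbf 1_{V_i=\max_lV_l}\big]-\E[V_iw_i(V)]\le\E\big[c(1,V_{-i})\mathbf 1_{V_i=\max_lV_l}\big].
\]
Summing over $i$, we get $J(c,w)\le1+\E[\sum_lV_l-\max_lV_l]$. The $l$-th largest coordinate of $V$ is the reciprocal of a $\mathrm{Beta}(l,k+1-l)$ variable, and has mean $k/(l-1)$ for $l\ge2$. Thus $J(c,w)\le1+kH_{k-1}=kH_k$.
\end{proof}

For two groups we use the lemma in full. Put
\[
\alpha^*:=\frac{42+14\log7-48\log2}{27}=1.33228\ldots<\frac43 .
\]

\begin{proposition}\label{p:alpha2}
$\alpha_2\le\alpha^*$.
\end{proposition}

\begin{proof}
For $1\le z\le7$ define
\begin{equation}
u(z):=\frac19\Big(\frac7z+\frac8{z+1}-2\Big)=\frac1z\Big(1-\frac{2(z-1)^2}{9(z+1)}\Big).\label{eq:u}
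\end{equation}
This function decreases strictly from $u(1)=1$ to $u(7)=0$, and $u(z)\le1/z$. Hence $\psi:=1/u$ is an increasing bijection from $[1,7)$ onto $[1,\infty)$ with $\psi(z)\ge z$. Its inverse $\varphi$ satisfies $1\le\varphi(z)\le z$. For $1<z<7$ put $m(z):=-z^2u(z)u'(z)\ge0$. Lemma \ref{l:ineq} in Appendix \ref{a:ineq} verifies that
\begin{equation}
m(z)(\psi(z)-1)=-z^2u'(z)(1-u(z))\le\log z-1+\frac{\varphi(z)}z.\label{eq:key}
\end{equation}

Let $(c,w)$ be as in (\ref{eq:alpha}). By Lemma \ref{l:sym} we may take it to be symmetric, and then
\[
\frac{J(c,w)}2=\int_1^\infty\Big(\int_z^\infty\frac{c(t,z)}{t^2}\dd t-\int_1^\infty\frac{w_1(t,z)}t\dd t\Big)\frac{\mathrm dz}{z^2}.
\]
For each $z$ apply Lemma \ref{l:line} to $c(\cdot,z)$ and $w_1(\cdot,z)$ with $y=\varphi(z)$. When $z<7$ take $z'=\psi(z)$ and $m=m(z)$, which (\ref{eq:key}) permits. When $z\ge7$ take $m=0$. This gives
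\begin{equation}
\frac{J(c,w)}2\le\int_1^\infty\frac{c(\varphi(t),t)}{t^3}\dd t-\int_1^7\frac{m(z)}{z^2}\big(c(\psi(z),z)-c(1,z)\big)\dd z.\label{eq:cancel}
\end{equation}
Substitute $t=\psi(z)$ in the first integral. Since $\psi'/\psi^3=-uu'=m(z)/z^2$, it becomes $\int_1^7m(z)z^{-2}c(z,\psi(z))\dd z$. By the symmetry of $c$, this cancels the term with $c(\psi(z),z)$ in (\ref{eq:cancel}). Using $c(1,z)\le1+z$ and integrating by parts, we are left with
\[
\frac{J(c,w)}2\le-\int_1^7u(z)u'(z)(1+z)\dd z=1+\frac12\int_1^7u(z)^2\dd z .
\]
Expanding the square,
\begin{align*}
81\int_1^7u(z)^2\dd z&=42+24+24+112\log\tfrac74-28\log7-32\log4\\
&=90+84\log7-288\log2 .
\end{align*}
Therefore $J(c,w)/2\le\alpha^*$.
\end{proof}

\section{Completing the Proof\label{s:complete}}

We can now prove the guarantees in the Main Result.

\begin{theorem}\label{th:main}
Let $X=(X_1,\dots,X_k)$ consist of $k$ independent groups, either in the finite model or in the basic model. Then
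\[
\Rev(X)\le\alpha_k\SRev(X)\le H_k\SRev(X).
\]
For two groups,
\[
\SRev(X_1,X_2)\ge\frac1{\alpha^*}\Rev(X_1,X_2),\qquad\text{where }\frac1{\alpha^*}=0.7505\ldots
\]
\end{theorem}

\begin{proof}
By Propositions \ref{p:Hk} and \ref{p:alpha2}, it suffices to prove that $\Rev(X)\le\alpha_k\SRev(X)$. In the finite model this is Proposition \ref{p:reduction}.

In the basic model, suppose first that $X$ is bounded. Round every value down to a multiple of $1/m$. The rounded groups are independent and have finite supports, so they satisfy the inequality. Both sides converge as $m\to\infty$, by Proposition \ref{p:known}(ii).

For general $X$ put $X_i^M:=X_i\mathbf 1_{\|X_i\|_1\le M}$. These groups are independent and bounded. By Proposition \ref{p:known}(i),
\[
\Rev(X_1^M,\dots,X_k^M)\le\alpha_k\sum_i\Rev(X_i^M)\le\alpha_k\SRev(X).
\]
Let $M\to\infty$ and use the first part of Proposition \ref{p:known}(ii).
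\end{proof}

\section{Production Costs and Tightness\label{s:tight}}

In this section we show that nothing was lost in Proposition \ref{p:reduction}, and we bound $\alpha_k$ from below.

Call a random variable $U$ \emph{finite ER} if its values are $1\le t_0<\dots<t_N$ and $\Prob[U\ge t_l]=t_0/t_l$ for every $l$.

\begin{lemma}\label{l:grid}
\begin{description}
\item[(i)] For every bounded Borel $s:D\to\R$ and every $\varepsilon>0$ there is a vector $U=(U_1,\dots,U_k)$ of independent finite ER variables, each with lowest value at most $1+\varepsilon$, such that $\E[s(U)]\ge\E[s(V)]-\varepsilon$.
\item[(ii)] Let $U$ be finite ER, and let the real numbers $q_l,b_l$ satisfy $q_N\le1$, $b_0\ge0$, and $b_{l+1}\ge b_l+(t_{l+1}-t_l)q_l$ for $l<N$. Then
\[
\sum_{l=0}^N\Prob[U=t_l]\,(t_lq_l-b_l)\le t_0 .
\]
\end{description}
\end{lemma}

\begin{proof}
(i) Write $V_i=(1+\varepsilon)^{N_i+\theta_i}$, with $N_i$ an integer and $\theta_i\in[0,1)$. The integer and fractional parts of an exponential variable are independent, and $\Prob[N_i\ge l]=(1+\varepsilon)^{-l}$. Fix values of $\theta_1,\dots,\theta_k$ for which the conditional expectation of $s(V)$ is at least $\E[s(V)]$. By bounded convergence, $U_i:=(1+\varepsilon)^{\min\{N_i,N\}+\theta_i}$ has the required properties for large $N$.

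(ii) For $l<N$ we have
\[
\Big(\frac1{t_l}-\frac1{t_{l+1}}\Big)(t_lq_l-b_l)\le\frac{b_{l+1}}{t_{l+1}}-\frac{b_l}{t_l}.
\]
Since $\Prob[U=t_N]=t_0/t_N$, the sum telescopes and is at most $t_0(q_N-b_0/t_0)\le t_0$.
\end{proof}

\begin{theorem}\label{th:tight}
For $k$ independent groups in the finite model, the infimum of $\SRev(X)/\Rev(X)$ over instances with $\Rev(X)>0$ is exactly $1/\alpha_k$. It is approached by instances with one additive buyer, nonnegative gross values, and a constant production cost per good. Moreover, $\alpha_k/\log k\to1$ as $k\to\infty$, and
\[
1+\frac{(\log5)^2}8\le\alpha_2\le\alpha^*,\qquad\text{so that}\qquad0.7505<\frac1{\alpha_2}<0.7555 .
\]
\end{theorem}

\begin{proof}
Let $(c,w)$ be as in (\ref{eq:alpha}), put $s(v):=c(v)-v\cdot w(v)$, and take $U$ from Lemma \ref{l:grid}(i). Let $M$ be a positive integer that bounds all the $w_i$, and let $K$ be large. We describe group $i$ by the buyer's values net of cost. It contains
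\begin{itemize}
\item one good of net value $U_i$;
\item $M$ goods of net value $-U_i$ each;
\item for each possible value $t$ of $U_i$, a ``key'' whose net value is $0$ if $U_i\ge t$ and $-K$ otherwise.
\end{itemize}
With a large enough cost per good, all gross values are nonnegative.

A buyer who reports $v$ pays $s(v)$ in addition to the costs. From group $i$ he receives the first good, each of the next $M$ goods with probability $w_i(v)/M$, and the key for $t=v_i$. His truthful payoff is $\sum_iv_i-c(v)\ge0$. A type $v'\ge v$ who reports $v$ gets $\sum_iv_i'-c(v)-w(v)\cdot(v'-v)$, which by (\ref{eq:adm}) is at most his truthful payoff. Every other misreport brings a key of net value $-K$, and is unprofitable for large $K$. Thus $\Rev(X)\ge J(c,w)-\varepsilon$.

Now take any IC and IR mechanism for group $i$ alone, and let $t_0<\dots<t_N$ be the values of $U_i$. For type $t_l$, let $b_l$ be his payoff, and let $q_l\le1$ be his probability of receiving the first good minus the expected number of the next $M$ goods that he receives. The net values of the keys are nonpositive, so his net payment is at most $t_lq_l-b_l$. They are also nondecreasing in the type, so IC implies $b_{l+1}\ge b_l+(t_{l+1}-t_l)q_l$. By Lemma \ref{l:grid}(ii), $\Rev(X_i)\le1+\varepsilon$. Hence $\SRev(X)\le k(1+\varepsilon)$. Letting $\varepsilon\to0$ and $J(c,w)\to k\alpha_k$, and recalling Theorem \ref{th:main}, proves the first two claims.

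For the lower bound on $\alpha_2$, let $a>0$ and $d_i:=\max\{1+a-v_i,0\}$, and put
\[
\tilde w(v):=\big(d_2\mathbf 1_{d_1>0},\ d_1\mathbf 1_{d_2>0}\big).
\]
If $v'\ge v$, and $d_i'$ is defined from $v'$ in the same way, then
\begin{equation}
d_1d_2-d_1'd_2'\le d_2(d_1-d_1')+d_1(d_2-d_2')\le\tilde w(v)\cdot(v'-v).\label{eq:bilinear}
\end{equation}
Thus $c:=2+a-d_1d_2/a$ and $w:=\tilde w/a$ form an admissible pair. The difference $v_1+v_2-c(v)$ equals $(v_1-1)(v_2-1)/a$ on $[1,1+a]^2$ and $v_1+v_2-2-a$ elsewhere, so it is nonnegative. With $\ell:=\log(1+a)$ we have $\E[d_i]=a-\ell$ and $\E[V_i\mathbf 1_{d_i>0}]=\ell$. Therefore
\[
J(c,w)=2+a-\frac{(a-\ell)^2+2\ell(a-\ell)}a=2+\frac{\ell^2}a .
\]
The choice $a=4$ gives $\alpha_2\ge1+(\log5)^2/8=1.32378\ldots$

For large $k$ we use the bundling of ER goods, as in Hart and Nisan (2017). The pair $c=\min\{\sum_lv_l,p\}$, $w_i=\mathbf 1_{\sum_lv_l<p}$ is admissible and has value $p\,\Prob[\sum_lV_l\ge p]$. The variable $\sum_l\min\{V_l,k\}$ has mean $k(1+\log k)$ and variance at most $2k^2$. With $p=k(\log k-\sqrt{\log k})$, Chebyshev's inequality gives $\alpha_k\ge(1-o(1))\log k$. Proposition \ref{p:Hk} gives the matching upper bound.
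\end{proof}

\appendix

\section{Appendix: A One-Variable Inequality\label{a:ineq}}

This appendix proves (\ref{eq:key}). Recall that $u$ is given by (\ref{eq:u}) and that $u(\varphi(z))=1/z$.

\begin{lemma}\label{l:ineq}
For $1<z<7$,
\[
1-\frac{\varphi(z)}z\le\log z+z^2u'(z)(1-u(z)).
\]
\end{lemma}

\begin{proof}
Put $t:=(z-1)/(z+1)\in(0,3/4)$, and define
\[
A(t):=\frac4{17.52-7.33t-2.2t^2},\qquad B(t):=\frac1{81}\Big(23t-22+\frac{49}{1+t}\Big)+\frac{t^3}5+\frac{t^5}7 .
\]
We show that the right side is at least $2t^2B(t)$, that the left side is at most $2t^2A(t)$, and that $A\le B$.

\emph{The right side.} Substituting $z=(1+t)/(1-t)$ gives
\[
-z^2u'(z)=\frac{9+4t+2t^2}9,\qquad1-u(z)=\frac{2t(9+2t)}{9(1+t)} .
\]
Also $\log z\ge2(t+t^3/3+t^5/5+t^7/7)$. The right side is therefore at least
\[
2t\Big(1+\frac{t^2}3+\frac{t^4}5+\frac{t^6}7-\frac{81+54t+26t^2+4t^3}{81(1+t)}\Big)=2t^2B(t).
\]

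\emph{The left side.} Let $y:=\varphi(z)$, and define $\varepsilon$ by $1-y/z=2\varepsilon/(1+t)$. Then $y-1=2(t-\varepsilon)/(1-t)$ and $y+1=2(1-\varepsilon)/(1-t)$. In particular $\varepsilon\le t$. By (\ref{eq:u}), $1-y/z=1-yu(y)=2(y-1)^2/(9(y+1))$. This becomes $2(1+t)(t-\varepsilon)^2-9(1-t)\varepsilon(1-\varepsilon)=0$, that is,
\[
(11-7t)\varepsilon^2-(9-5t+4t^2)\varepsilon+2t^2(1+t)=0 .
\]
This quadratic is negative at $t$, so $\varepsilon$ is its smaller root. Its discriminant is $9(1-t)^2(9+8t+8t^2)$, and hence
\[
1-\frac yz=\frac{8t^2}{9-5t+4t^2+3(1-t)\sqrt{9+8t+8t^2}} .
\]
Since $15(9+8t+8t^2)-(11+8t)^2=14(1-2t)^2\ge0$, the denominator is at least
\[
9-5t+4t^2+\frac3{\sqrt{15}}(11-3t-8t^2)\ge17.52-7.33t-2.2t^2,
\]
where we used $3/\sqrt{15}=0.774596\ldots$ The last expression is positive on $[0,3/4]$, so the left side is at most $2t^2A(t)$.

\emph{The comparison.} On $[0,3/4]$ the function $A$ is convex, being the reciprocal of a positive concave function, and $B$ is convex term by term. If a tangent line of $B$ lies above $A$ at both ends of an interval, then $A\le B$ on the whole interval. The table gives three such lines, tangent at $t=\theta$. The values of $B(\theta)$ and $B'(\theta)$ are rounded to five decimals.
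\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{|c|c|c|c|c|c|}
\hline
\text{interval}&\theta&B(\theta)&B'(\theta)&\text{tangent at ends}>&A\text{ at ends}<\\ \hline\hline
{[0,\,0.45]}&0.4&0.28834&0.08959&0.252,\ 0.292&0.229,\ 0.291\\ \hline
{[0.45,\,0.55]}&0.5&0.30313&0.20973&0.292,\ 0.313&0.291,\ 0.312\\ \hline
{[0.55,\,0.75]}&0.6&0.33116&0.35622&0.313,\ 0.384&0.312,\ 0.371\\ \hline
\end{array}
\]
The three intervals cover $[0,3/4]$.
\end{proof}

\section{Appendix: Costless Goods\label{a:costless}}

The examples of Section \ref{s:tight} need production costs. One might hope that, without costs, the constant $1+\omega$ for two independent and identically distributed goods extends to two independent groups. It does not.

\begin{proposition}\label{p:costless}
In the basic model there are two independent groups, with finite supports, for which $\Rev(X_1,X_2)>(1+\omega)\SRev(X_1,X_2)$.
\end{proposition}

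\begin{proof}
Hart and Nisan (2017) show that there is a price $p>2$ with $p\,\Prob[V_1+V_2\ge p]=2(1+\omega)$. Put $a:=p-2$, and let $d_i$ and $\tilde w$ be as in the proof of Theorem \ref{th:tight}. For $0\le\delta<1/a$ define
\[
c_\delta(v):=\min\{v_1+v_2,\ p-\delta d_1d_2\}.
\]
Call $v$ \emph{excluded} if the first term is strictly smaller. Let $w_\delta(v):=(1,1)$ if $v$ is excluded, and $w_\delta(v):=\delta\tilde w(v)$ otherwise. By (\ref{eq:bilinear}) the pair is admissible, and $w_\delta$ takes values in $[0,1]^2$.

The function $c_\delta$ is bounded and Lipschitz, and its gradient is $w_\delta$ almost everywhere. Integration by parts gives
\[
J(c_\delta,w_\delta)=\E\big[c_\delta(1,V_2)+c_\delta(V_1,1)-c_\delta(V)\big].
\]
Because $\delta a<1$, we have $c_\delta=c_0$ when $v_1=1$ or $v_2=1$. Everywhere $c_\delta\le c_0$, and for $\delta>0$ the inequality is strict on the nonempty open set where $v_1+v_2>p$ and $d_1d_2>0$. Fix $\delta:=1/(6p^2)$ and drop the subscript. Then $J(c,w)>J(c_0,w_0)=2(1+\omega)$. The payment $s(v):=c(v)-v\cdot w(v)$ is zero when $v$ is excluded, and otherwise it is at least $p-3\delta p^2=p-1/2$.

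Take $U$ from Lemma \ref{l:grid}(i), and let $t_0<\dots<t_N$ be the values of $U_i$. The goods of group $i$ are the leaves of a complete binary tree of depth $N$. When $U_i=t_l$, choose a node of depth $l$ uniformly at random, divide the total value $t_l$ equally among the leaves below it, and give the other leaves value zero. Do this independently for the two groups.

A buyer who reports two nodes with total values $v=(v_1,v_2)$ pays $s(v)$. He receives each leaf below his reported node in group $i$ with probability $1-w_i(v)$. Let his true total values be $v'$. His truthful payoff is $v_1'+v_2'-c(v')\ge\max\{0,v_1'+v_2'-p\}$. If each reported node is the true node or one of its ancestors, then $v\le v'$, and by (\ref{eq:adm}) the report is not profitable. Otherwise, in some group $i$ the reported node covers at most half of his value, and so he forgoes at least $v_i'/2\ge1/2$. His payoff is then $0$ if $v$ is excluded, and at most $v_1'+v_2'-1/2-(p-1/2)$ if it is not. The mechanism is thus IC and IR, and $\Rev(X_1,X_2)\ge J(c,w)-\varepsilon$.

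Finally, take an IC and IR mechanism for group $i$ alone. Averaging over the nodes of depth $l$, let $b_l$ be the buyer's payoff and $t_lq_l$ the value that he receives, so that $q_l\le1$. The average of the value vectors of the two children of such a node is $t_{l+1}/t_l$ times the node's own vector. Averaging the constraints that a child does not gain by reporting its parent therefore gives $b_{l+1}\ge b_l+(t_{l+1}-t_l)q_l$. By Lemma \ref{l:grid}(ii), $\SRev(X_1,X_2)\le2(1+\varepsilon)$. For small $\varepsilon$ this proves the claim.
\end{proof}

\section*{References}
\addcontentsline{toc}{section}{References}
\begin{list}{}{\setlength{\leftmargin}{1.8em}\setlength{\itemindent}{-1.8em}}

\item Babaioff, M., N. Nisan, and A. Rubinstein (2018), ``Optimal Deterministic Mechanisms for an Additive Buyer,'' \emph{EC 2018}, 429; \emph{arXiv} 1804.06867.

\item Bergemann, D., Y. Cai, K. Wang, J. Wu, and R. Xu (2026), ``Second-Best Trade Is Half Efficient in Multidimensional Markets,'' \emph{arXiv} 2611.14489.

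\item Cai, Y., N. R. Devanur, and S. M. Weinberg (2021), ``A Duality-Based Unified Approach to Bayesian Mechanism Design,'' \emph{SIAM Journal on Computing} 50; \emph{arXiv} 1812.01577.

\item Giannakopoulos, Y. and J. Hahn (2026), ``On the Power of Determinism in Multi-Item Auctions,'' \emph{arXiv} 2609.35711.

\item Green, J. R. and J.-J. Laffont (1986), ``Partially Verifiable Information and Mechanism Design,'' \emph{Review of Economic Studies} 53, 447--456.

\item Hart, S. and N. Nisan (2013), ``The Menu-Size Complexity of Auctions,'' \emph{EC 2013}, 565--566; \emph{arXiv} 1304.6116.

\item Hart, S. and N. Nisan (2017), ``Approximate Revenue Maximization with Multiple Items,'' \emph{Journal of Economic Theory} 172, 313--347.

\item Hart, S. and P. J. Reny (2015), ``Maximal Revenue with Multiple Goods: Nonmonotonicity and Other Observations,'' \emph{Theoretical Economics} 10, 893--922.

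\item Hart, S. and P. J. Reny (2019), ``The Better Half of Selling Separately,'' \emph{ACM Transactions on Economics and Computation} 7; \emph{arXiv} 1712.08973.

\item Huang, Y. (2026), ``A Bulow--Klemperer Theorem for Bundling and Improved Approximation Bounds for Simple Auctions,'' \emph{arXiv} 2610.24973.

\item Li, X. and A. C.-C. Yao (2013), ``On Revenue Maximization for Selling Multiple Independently Distributed Items,'' \emph{Proceedings of the National Academy of Sciences} 110, 11232--11237.

\item Villani, C. (2003), \emph{Topics in Optimal Transportation}, American Mathematical Society.

\end{list}
\end{document}
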